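# Locating a Semi-Obnoxious Facility – A Short Proof of Existence and Discretization

Claude

*Autonomous unpublished manuscript*

We study the unconstrained problem of placing one facility in $\mathbb R^n$ near finitely many attraction points and far from finitely many repulsion points, with positive weights and mixed polyhedral gauges. Wagner, Martínez-Legaz and Tammer characterized when this problem is solvable and showed that its Toland-Singer dual has a minimizer among finitely many grid points. We derive both results, together with the equality of the optimal values, from one fact: a sum of polyhedral gauge distances has only finitely many subdifferentials, each a non-empty polytope. The proof invokes no duality theorem, no calculus of conjugates and no existence theorem of linear or concave programming. The dual discretization also holds when the optimal value is $-\infty$. The same tools give short proofs of the accompanying results on elementary convex sets.

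*Keywords:* Locational analysis, D.C. optimization, polyhedral gauges, finite dominating sets, conjugate duality

## 1. Introduction

A waste plant or an airport should be easy to reach for its users and distant from those it disturbs. Subtracting a weighted sum of distances to the second group from a weighted sum of distances to the first leads to the minimization of a difference $g-h$ of convex functions, a *D.C. problem*. Such models were studied by Drezner and Wesolowsky [2] and, for polyhedral gauges, by Nickel and Dudenhöffer [7]. The underlying geometry of elementary convex sets goes back to Durier and Michelot [3].

Wagner, Martínez-Legaz and Tammer [12] treated mixed polyhedral gauges in $\mathbb R^n$ by the duality theory of Toland [11] and Singer [10]. Their main result reduces the problem to finitely many linear programs. It consists of a finiteness criterion [12, Theorem 4.2] and a discretization result [12, Theorem 4.11]. Their proof quotes the duality theorem, computes $g^*$ and $h^*$ as infimal convolutions, and uses the polyhedrality of these conjugates to find a dual minimizer. D.C. optimality conditions then lead to a primal minimizer, and from there back to a dual grid point.

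Other routes come from polyhedral D.C. programming. Löhne and Wagner [6], assuming solvability, minimize a concave function over the vertices of $\operatorname{epi}h^*$. Vom Dahl and Löhne [1] characterize solvability by means of recession cones and the decomposition of an unbounded polyhedron. Both use the polyhedrality of $h^*$ and a theorem that transfers solutions between the two problems.

Closest to our argument is that of Pham Dinh and Le Thi [8], see also the proof of [5, Theorem 4.1]. They write $h$ as a maximum of finitely many affine functions and exchange two infima. For the present purpose two things then remain to be done. One has to reach the dual grid, since the slopes in an arbitrary representation of $h$ need not be grid points. One also has to decide when the resulting convex subproblems are bounded and solvable.

We keep the exchange of infima, which already underlies [10, 11], and settle both points by the finiteness of the family of subdifferentials. For $h$, this fact says that the dual grid points form a finite set meeting every $\partial h(x)$. A single exchange then gives duality and discretization together, before any minimizer is known to exist. For $g$, it says that the union of the sets $\partial g(x)$ is closed, and this yields the primal minimizers. The auxiliary facts are classical, and we prove them in a few lines each. Our contribution is the shorter route, which needs no epigraphs, recession cones, structure theory of conjugates or linear programming theory.

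Section 2 fixes the model and Section 3 contains the two auxiliary facts. The main theorem is proved in Section 4.1. Sections 4.2 and 4.3, which are not needed for that proof, recover the two remaining theorems of [12, Section 4]. Section 5 records the reduction to linear programs.

## 2. The Model

A *polyhedral unit ball* is a polytope $B\subseteq\mathbb R^n$ with $0\in\operatorname{int}B$. Its polar $B^*:=\{y\mid \forall x\in B:\langle x,y\rangle\le1\}$ is again a polytope, and its gauge satisfies

$$\gamma_B(x):=\min\{\lambda\ge0\mid x\in\lambda B\}=\max_{y\in B^*}\langle x,y\rangle,$$

see [9]. Let attraction points $\overline a^m\in\mathbb R^n$ $(m=1,\dots,\overline M)$ and repulsion points $\underline a^m\in\mathbb R^n$ $(m=1,\dots,\underline M)$ be given, where $\overline M,\underline M\ge1$. They carry weights $\overline w_m,\underline w_m>0$ and polyhedral unit balls $\overline B_m,\underline B_m$. With

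$$g(x):=\sum_{m=1}^{\overline M}\overline w_m\gamma_{\overline B_m}(x-\overline a^m),\qquad h(x):=\sum_{m=1}^{\underline M}\underline w_m\gamma_{\underline B_m}(x-\underline a^m),$$

the location problem and its Toland-Singer dual read

$$\alpha:=\inf_{x\in\mathbb R^n}\{g(x)-h(x)\},\tag{P}$$

$$\beta:=\inf_{y\in\operatorname{dom}h^*}\{h^*(y)-g^*(y)\}.\tag{D}$$

Here $f^*(y):=\sup_x\{\langle x,y\rangle-f(x)\}$ is the conjugate of $f$, and $\operatorname{dom}f^*$ is the set where it is finite. Under the convention $(+\infty)-(+\infty)=+\infty$ of [12], the infimum in (D) may equally be taken over $\mathbb R^n$. We write $\mathcal X$ and $\mathcal Y$ for the sets of minimizers of (P) and (D). As in [12, Algorithm 5.1], a point with dual objective value $-\infty$ counts as a minimizer.

Following [12, Definition 4.8], the subdifferentials $\partial h(x)$, $x\in\mathbb R^n$, are the *dual elementary convex sets* w.r.t. repulsion. Their extreme points are the *dual grid points* w.r.t. repulsion, and $\underline{\mathcal I}_D$ is the set of all these points.

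## 3. Preliminaries

Let $f$ be either $g$ or $h$. We drop the bars and put $K_m:=w_mB_m^*$, so that

$$f(x)=\sum_{m=1}^M\max_{y\in K_m}\langle x-a^m,y\rangle.\tag{1}$$

The function $f$ is convex and continuous. Since the unit balls are bounded, it is also *coercive*: $f(x)\to+\infty$ as $\|x\|\to\infty$.

The definitions of the conjugate and the subdifferential give the Fenchel-Young inequality

$$f(x)+f^*(y)\ge\langle x,y\rangle,\quad\text{with equality if and only if } y\in\partial f(x).\tag{2}$$

Equality also means that $x$ minimizes $f-\langle\cdot,y\rangle$. The set of these minimizers is $\partial f^*(y)$ [9, Theorem 23.5], and we use $\partial f^*(y)$ only in this sense.

### 3.1. Dual Elementary Convex Sets

Let $F_m(x)$ be the face of $K_m$ on which the $m$-th maximum in (1) is attained. The following sum formula is well known, cf. [12, Proposition 4.6].

**Proposition 3.1.** *For every $x\in\mathbb R^n$ we have $\partial f(x)=\sum_{m=1}^MF_m(x)$. In particular, $f$ has only finitely many different subdifferentials, and each is a non-empty polytope.*

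**Proof.** Put $E:=\sum_mF_m(x)$. Evaluating (1) at $x+d$ and restricting the $m$-th maximum to $F_m(x)$ gives

$$f(x+d)\ge f(x)+\max_{z\in E}\langle d,z\rangle\quad\text{for all }d,\text{ with equality for small }d.\tag{3}$$

Equality holds for small $d$ because the maxima in (1) are attained at vertices, and the finitely many vertices that are non-maximal at $x$ stay non-maximal near $x$.

The inequality in (3) shows $E\subseteq\partial f(x)$. If $y\notin E$, strict separation provides $d$ with $\langle d,y\rangle>\max_{z\in E}\langle d,z\rangle$. After scaling $d$ down, the right-hand side equals $f(x+d)-f(x)$, so $y\notin\partial f(x)$. The last assertion follows since each $K_m$ has finitely many faces. $\square$

### 3.2. The Domain of the Conjugate

The next statement is usually obtained from conjugate calculus and the theory of polyhedral functions [9, Theorems 16.4, 19.2 and 23.10]. A closedness argument suffices.

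**Proposition 3.2.** *We have*

$$\bigcup_{x\in\mathbb R^n}\partial f(x)=\sum_{m=1}^MK_m=\operatorname{dom}f^*.$$

*In particular, $\partial f^*(y)\ne\emptyset$ for all $y\in\operatorname{dom}f^*$.*

**Proof.** By Proposition 3.1, the union $R$ on the left is closed and lies in $\sum_mK_m$. If $y=\sum_my^m$ with $y^m\in K_m$, then (1) gives $f(x)\ge\langle x,y\rangle-\sum_m\langle a^m,y^m\rangle$ for all $x$, so $y\in\operatorname{dom}f^*$.

Finally, let $y\in\operatorname{dom}f^*$ and $0<t<1$. By (2),

$$f(x)-\langle x,ty\rangle\ge(1-t)f(x)-tf^*(y).$$

The left-hand side is therefore a coercive continuous function of $x$ and has a minimizer. This means $ty\in R$. Letting $t\to1$ gives $y\in R$. $\square$

## 4. Duality Results

### 4.1. Existence and Discretization of Optimal Solutions

The following theorem contains [12, Theorems 4.2 and 4.11].

**Theorem 4.1 (Discretization and Finiteness).** *For the problems (P) and (D) of Section 2 the following statements hold.*

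(i) *The set $\underline{\mathcal I}_D$ is finite and non-empty, and*

$$\alpha=\beta=\min_{y\in\underline{\mathcal I}_D}\{h^*(y)-g^*(y)\}.$$

*In particular, $\underline{\mathcal I}_D\cap\mathcal Y\ne\emptyset$.*

(ii) *The common optimal value is finite if and only if $\operatorname{dom}h^*\subseteq\operatorname{dom}g^*$, that is,*

$$\sum_{m=1}^{\underline M}\underline w_m\underline B_m^*\subseteq\sum_{m=1}^{\overline M}\overline w_m\overline B_m^*.\tag{4}$$

(iii) *If (4) holds, then (P) attains its infimum as well, and*

$$\mathcal X=\bigcup_{y\in\underline{\mathcal I}_D\cap\mathcal Y}\partial g^*(y).$$

**Proof.** For $x\in\mathbb R^n$ and $y\in\operatorname{dom}h^*$ put $L(x,y):=g(x)+h^*(y)-\langle x,y\rangle$.

(i) By Proposition 3.1, $\underline{\mathcal I}_D$ is finite and meets every $\partial h(x)$, and by (2) it lies in $\operatorname{dom}h^*$. For any set $S\subseteq\operatorname{dom}h^*$ that meets every $\partial h(x)$, (2) gives $\min_{y\in S}L(x,y)=g(x)-h(x)$. Hence

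$$\alpha=\inf_{x\in\mathbb R^n}\inf_{y\in S}L(x,y)=\inf_{y\in S}\inf_{x\in\mathbb R^n}L(x,y)=\inf_{y\in S}\{h^*(y)-g^*(y)\}.$$

Now take $S=\operatorname{dom}h^*$ and $S=\underline{\mathcal I}_D$.

(ii) Clearly $\alpha<+\infty$. Since (D) attains its infimum, $\beta=-\infty$ holds exactly when $g^*(y)=+\infty$ for some $y\in\operatorname{dom}h^*$. Proposition 3.2 identifies the two domains with the two sides of (4).

(iii) Let $y\in\underline{\mathcal I}_D\cap\mathcal Y$. By (4) and Proposition 3.2, $\partial g^*(y)$ is non-empty. Each of its elements $x$ solves (P), because (2) gives

$$g(x)-h(x)\le L(x,y)=h^*(y)-g^*(y)=\alpha.$$

Conversely, let $x\in\mathcal X$ and choose $y\in\underline{\mathcal I}_D\cap\partial h(x)$. Again by (2),

$$\beta\le h^*(y)-g^*(y)\le L(x,y)=g(x)-h(x)=\beta.$$

Both inequalities are thus equalities, which means $y\in\mathcal Y$ and $x\in\partial g^*(y)$. $\square$

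**Remark 4.2.** In [12] the discretization is deduced from the identity $\mathcal Y=\bigcup_{x\in\mathcal X}\partial h(x)$, which requires a primal minimizer. Part (i) does not. For $g(x)=|x|$ and $h(x)=2|x|$ on $\mathbb R$ we have $\mathcal X=\emptyset$, whereas $\mathcal Y=\{y\mid 1<|y|\le2\}$ contains $\underline{\mathcal I}_D=\{-2,2\}$.

### 4.2. Geometry of the Primal Elements

Let again $f\in\{g,h\}$. For $y\in K_m$, let $N_{K_m}(y):=\{p\mid\forall z\in K_m:\langle p,z-y\rangle\le0\}$ be the normal cone. The *primal elementary convex sets* [3, 12] are the non-empty sets of the form

$$C=\bigcap_{m=1}^M\left[a^m+N_{K_m}(y^m)\right],\qquad y^m\in K_m.\tag{5}$$

By the next result, which is [12, Theorem 4.5], they are exactly the sets $\partial f^*(y)$ with $y\in\operatorname{dom}f^*$.

**Theorem 4.3.** *Let $y^m\in K_m$ $(m=1,\dots,M)$, let $y:=\sum_my^m$, and define $C$ by (5). The following statements are equivalent:*

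1. $C\ne\emptyset$,
2. $f^*(y)=\sum_m\langle a^m,y^m\rangle$,
3. $C=\partial f^*(y)$.

*Every $y\in\operatorname{dom}f^*$ has a decomposition for which they hold.*

**Proof.** By (1), the function $r(x):=f(x)-\sum_m\langle x-a^m,y^m\rangle$ is non-negative. It vanishes exactly when $y^m\in F_m(x)$ for all $m$, that is, exactly on $C$. Its infimum is $\sum_m\langle a^m,y^m\rangle-f^*(y)$, and its set of minimizers is $\partial f^*(y)$, which is non-empty by Proposition 3.2. So each of the three statements says that $\min r=0$.

If $y\in\operatorname{dom}f^*$, Propositions 3.1 and 3.2 provide $x$ and $y^m\in F_m(x)$ with $y=\sum_my^m$. For this decomposition, $x\in C$. $\square$

**Remark 4.4.** Under (4), Theorems 4.1 and 4.3 show that $\mathcal X$ contains a primal elementary convex set $\partial g^*(y)$. The coercive function $g$ is affine on this set, so the set contains no line. A non-empty closed convex set without lines has an extreme point [9, Corollary 18.5.3]. Thus (P) is solved by an extreme point of an elementary convex set w.r.t. attraction. This is the primal discretization mentioned after [12, Theorem 4.11].

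### 4.3. Correspondence between Primal and Dual Elements

Put $\mathfrak C:=\{\partial f^*(y)\mid y\in\operatorname{dom}f^*\}$ and $\mathfrak D:=\{\partial f(x)\mid x\in\mathbb R^n\}$. The following result is [12, Theorem 4.13], obtained there from Heyde's geometric duality [4]. Our proof of bijectivity follows Heyde's ideas, carried out directly in $\mathbb R^n$. For the dimension formula, (3) replaces the second-order theory used in [4].

**Theorem 4.5.** *For $f\in\{g,h\}$, the assignment $\Phi(C):=\bigcap_{x\in C}\partial f(x)$ is an inclusion-reversing bijection from $\mathfrak C$ onto $\mathfrak D$, with inverse $\Psi(E):=\bigcap_{z\in E}\partial f^*(z)$. For all $C\in\mathfrak C$,*

$$\dim C+\dim\Phi(C)=n.$$

**Proof.** The members of $\mathfrak C$ and $\mathfrak D$ are non-empty and convex, so they have relative interior points. Let $C=\partial f^*(y)$, $x_0\in\operatorname{ri}C$ and $z\in\partial f(x_0)$. By (2), $f$ is affine on $C$. Hence $x\mapsto f(x)+f^*(z)-\langle x,z\rangle$ is affine and non-negative on $C$. It vanishes at $x_0$, and therefore on all of $C$. This shows $\Phi(C)=\partial f(x_0)\in\mathfrak D$. Since $y\in\Phi(C)$, we also have

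$$C\subseteq\Psi(\Phi(C))\subseteq\partial f^*(y)=C.$$

Exchanging the roles of $f$ and $f^*$ gives $\Psi(E)\in\mathfrak C$ and $\Phi(\Psi(E))=E$ for all $E\in\mathfrak D$. Both maps reverse inclusions by definition.

Now let $E:=\Phi(C)=\partial f(x_0)$ and $V:=\operatorname{span}(E-E)$. For $x\in C$ and $z\in E$, (2) gives $\langle x-x_0,z\rangle=f(x)-f(x_0)$, which does not depend on $z$. Thus $C\subseteq x_0+V^\perp$. Conversely, if $d\in V^\perp$ is small, then (3) and (2) yield

$$f(x_0+d)=f(x_0)+\langle d,z\rangle=\langle x_0+d,z\rangle-f^*(z)\quad\text{for all }z\in E,$$

so $x_0+d\in\Psi(E)=C$. Hence $\dim C=\dim V^\perp=n-\dim E$. $\square$

## 5. The Reduction to Linear Programs

The inequality $r\ge0$ in the proof of Theorem 4.3 and the last assertion of that theorem give, for $y\in\operatorname{dom}f^*$,

$$f^*(y)=\min\left\{\sum_{m=1}^M\langle a^m,y^m\rangle\ \middle|\ y^m\in K_m,\ \sum_{m=1}^My^m=y\right\}.\tag{6}$$

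For all other $y$ this linear program is infeasible, by Proposition 3.2. The infimal convolution formula with which [12] begins thus appears here as a consequence.

The correctness of [12, Algorithm 5.1] follows. If (4) fails, then $\alpha=-\infty$. Otherwise one solves (6) for $g$ and $h$ at the finitely many points of $\underline{\mathcal I}_D$ and keeps those points at which $h^*-g^*$ is least. For each of them, any optimal tuple in (6) for $g$ determines the set $\partial g^*(y)$ through (5). By Theorem 4.1(iii), the union of these sets is the whole solution set $\mathcal X$.

## 6. Conclusion

For the unconstrained semi-obnoxious location problem with polyhedral gauges, the dual discretization can be proved first, by the same exchange of infima that gives duality. Dual attainment is then automatic, because the minimum runs over a finite set. The finiteness criterion and primal attainment follow because finitely many polytopes have a closed union.
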